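# A Simple Randomized $O(n\log n)$ Algorithm for the Repeated Median Line Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repeated median is a line estimator with a 50% breakdown point. Matoušek, Mount, and Netanyahu showed that, for $n$ distinct points in the plane, it can be computed on a real RAM by a Las Vegas algorithm in $O(n\log n)$ expected time and $O(n)$ space. Their proof depends on data structures for half-plane range searching. We give a short, self-contained proof that replaces these structures by sorting and binary search in arrays. The idea is to apply one sampling step at both levels of the repeated median, so that all the lines a stage must query are known at once. The proof covers arbitrary ranks in place of medians and needs no general position assumption.

**Key Words.** Repeated median, Robust line fitting, Selection, Random sampling, Computational geometry.

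## 1. Introduction

A line fitted to measured data should not be at the mercy of a few bad measurements. The resistance of an estimator is usually expressed by its *breakdown point*, which is roughly the smallest fraction of the data that must be corrupted to move the estimate arbitrarily far. Two classical robust estimators are built from the slopes determined by pairs of data points.

**Theil–Sen estimator:** Here one takes the median of all pairwise slopes. Cole *et al.* [2] computed it in $O(n\log n)$ time. Matoušek [8] and Dillencourt *et al.* [4] reached the same bound in expectation by simple methods based on sampling and inversion counting.

**RM estimator:** Siegel's *repeated median* [12] first takes the median slope at each point, and then the median of these medians. This raises the breakdown point from about 29% to 50%. Stein and Werman [13] gave a deterministic $O(n\log^2 n)$ algorithm. Matoušek, Mount, and Netanyahu [10] obtained $O(n\log n)$ expected time using range searching, and $O(n\log^2 n)$ expected time without it. The latter algorithm is the basis of the implementation in [11].

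We reprove the $O(n\log n)$ bound of [10] in its general form. Let $p_i=(x_i,y_i)$, $1\le i\le n$, be distinct points, where $n\ge2$. Put

$$\sigma_{ij}=\frac{y_j-y_i}{x_j-x_i}\quad\text{if }x_i\ne x_j,\qquad \sigma_{ij}=+\infty\quad\text{otherwise.}$$

Given ranks $k_1,\dots,k_n\in\{1,\dots,n-1\}$ and $k^*\in\{1,\dots,n\}$, let $\theta_i$ be the $k_i$th smallest of the slopes $\sigma_{ij}$, $j\neq i$. Let $\theta^*$ be the $k^*$th smallest of $\theta_1,\dots,\theta_n$. Values are always counted with multiplicity. The *RM-slope* is the case $k_i=\lceil (n-1)/2\rceil$, $k^*=\lceil n/2\rceil$. When it is finite, one further sort gives the *RM-intercept*, the median of the numbers $y_i-\theta^*x_i$.

We work on a real RAM that can draw a uniform random element of an array in constant time.

**THEOREM 1.1.** *For any $n$ distinct points and any choice of ranks, a randomized algorithm computes $\theta^*$ in $O(n\log n)$ expected time. It always returns the correct value and always uses $O(n)$ space. The time bound also holds with probability $1-\exp(-\Omega(n^{1/12}))$.*

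The proof in [10] is the only earlier proof of the $O(n\log n)$ bound that we know, and we retain its outer loop and its use of inversion counting. The difficult step is to compute $\theta_i$ exactly for $n^{\Omega(1)}$ sampled indices in $O(n\log n)$ total time. In [10] each of these values is found by a randomized binary search, whose probes count and sample the points in a double wedge. Since every probe depends on the preceding one, the points are preprocessed for arbitrary queries. This calls for a partition tree with linear size, $O(n\log n)$ construction time, and $O(n^\gamma)$ query time for some $\gamma<1$ (see [14], [9]). The tree must also be adapted to support sampling.

Our observation is that the search need not be adaptive. The sampling step of the outer loop, applied to the slopes at $p_i$, nearly determines $\theta_i$ with just two lines through $p_i$. All these lines can be chosen before any counting is done. We may therefore preprocess the lines instead of the points, and they are so few that a naive method of cubic cost is fast enough.

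The individual tools are old. The sampling step is due to Floyd and Rivest [6], and the naive method is the slab decomposition of Dobkin and Lipton [5]. Locating many points among few lines is a standard device in offline range searching (see [1, Section 2]). Bracketing a rank by sampling and then reporting the points in the bracket has also been used for linear scoring functions [3]. We prove everything we need about these tools, assuming only Hoeffding's inequality.

Section 2 presents the algorithm and its analysis, and Section 3 closes with some remarks.

## 2. The Algorithm

We begin with the sampling step. Suppose that we seek the $k$th smallest entry, called the *target*, in a list of $N$ values from $\mathbb R\cup\{+\infty\}$. A *contraction with parameter $s$*, where $s$ is a positive integer, has two parts.

*Choosing pivots.* Draw $r=s^3$ entries independently and uniformly, and sort them as $w_1\le\dots\le w_r$. With $\ell=\lceil rk/N\rceil$, the pivots are

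$$a=w_{\max(1,\,\ell-s^2)},\qquad b=w_{\min(r,\,\ell+s^2)}.$$

*Splitting.* The pivots divide the list into five *classes*: the entries less than $a$, equal to $a$, strictly between $a$ and $b$, equal to $b$, and greater than $b$. (If $a=b$, the second and fourth count as one class.) The class sizes tell us which class contains the target, and its rank in that class. If this is the class of $a$ or of $b$, the target is known and no entry *survives*. Otherwise the entries of the target's class survive.

The following is a version of the Floyd–Rivest bound [6], in a form that allows ties.

**LEMMA 2.1.** *Fewer than $N$ entries survive a contraction. With probability at least $1-2Ne^{-2s}$, fewer than $4N/s$ survive.*

PROOF: The first assertion holds because a pivot never survives. For the second, number the entries so that $v_1\le\dots\le v_N$, and let $X_j$ count the draws from the first $j$ positions. Hoeffding's inequality [7] states that a binomial variable $X$ with $r$ trials satisfies $\Pr[|X-\mathrm EX|\ge d]\le2e^{-2d^2/r}$. Taking $d=s^2$ and a union bound, we find that with probability at least $1-2Ne^{-2s}$,

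$$|X_j-rj/N|<s^2\qquad\text{for all }0\le j\le N.\tag{1}$$

Assume that (1) holds and that some class survives.

The integer $X_k+s^2$ exceeds $rk/N$, so $X_k\ge\ell-s^2$. Hence $a\le v_k$ whenever $\ell-s^2\ge1$. Also $X_{k-1}<\ell+s^2$, so $b\ge v_k$ whenever $\ell+s^2\le r$. Thus the lowest class can survive only if $a=w_1$, and the highest only if $b=w_r$. In either case the surviving class receives no draws. The middle class receives fewer than $2s^2$ draws, by the choice of the pivots.

The survivors occupy consecutive positions $i+1,\dots,j$, and we have just shown that $X_j-X_i<2s^2$. By (1), $r(j-i)/N<4s^2$, that is, $j-i<4N/s$. □

As in [10], we find $\theta^*$ by repeatedly contracting the list of the $\theta_i$, without ever writing that list down. Fix

$$s=\lceil4n^{1/12}\rceil,\qquad m=s^3,\qquad\text{so that } m^4=O(n).$$

(1) Set $C:=\{1,\dots,n\}$ and $k:=k^*$.

(2) Repeat the following *stage*, which is a contraction with parameter $s$ of the list $(\theta_i)_{i\in C}$ with target rank $k$.

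- (2a) Draw $m$ indices from $C$ independently and uniformly.
- (2b) Compute $\theta_i$ for the drawn indices, and obtain the pivots $a$ and $b$.
- (2c) Compare every $\theta_i$, $i\in C$, with $a$ and with $b$, and find the class containing the target.
- (2d) If the target equals a pivot, return it. Otherwise replace $C$ by the indices of the survivors, and $k$ by the target's rank among them.

Steps (2a) and (2d) take $O(n)$ time. The next two subsections carry out the other steps exactly and in $O(n)$ space, with the following time bounds.

- Step (2c) takes $O(n\log n)$ time (Lemma 2.2).
- Step (2b) always takes $O(mn\log n)$ time. Whatever indices are drawn, it takes $O(n\log n)$ time with probability at least $1-2mne^{-2m}$ (Lemma 2.4).

PROOF OF THEOREM 1.1: At the start of every stage, $\theta^*$ is the $k$th smallest entry of $(\theta_i)_{i\in C}$. A stage that does not return shrinks $C$. So for all random choices the algorithm returns $\theta^*$ within $n$ stages, using $O(n)$ space and $O(n^3)$ time.

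Call a stage *good* if fewer than $4|C|/s$ entries survive and step (2b) meets its $O(n\log n)$ bound. Conditioned on all earlier stages, a stage fails to be good with probability at most

$$\delta=2ne^{-2s}+2mne^{-2m}=\exp(-\Omega(n^{1/12})).$$

Twelve good stages would leave fewer than $n(4/s)^{12}\le1$ survivors, that is, none. Therefore, with probability at least $1-12\delta$, the algorithm stops within twelve stages and $O(n\log n)$ time. The expected time is $O(n\log n+\delta n^3)=O(n\log n)$. □

### 2.1. Counting Slopes

Step (2c) consists of two applications of the next lemma. It is the inversion count of [10], arranged to handle equal and infinite slopes.

**LEMMA 2.2.** *Given $t\in\mathbb R\cup\{+\infty\}$, we can decide for all $i$ whether $\theta_i$ is less than, equal to, or greater than $t$, in $O(n\log n)$ total time and $O(n)$ space.*

PROOF: We have $\theta_i<t$ exactly when at least $k_i$ indices $j\ne i$ satisfy $\sigma_{ij}<t$, and likewise with $\le$ in place of $<$. It suffices to find these two counts for each $i$. Number the points in lexicographic order of $(x,y)$. For $t=+\infty$ the counts are $|\{j:x_j\ne x_i\}|$ and $n-1$, and a scan finds them.

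For finite $t$, put $u_i=y_i-tx_i$. For every $i<j$, the difference $u_j-u_i$ has the sign of $\sigma_{ij}-t$. Indeed, if $x_i<x_j$, then $u_j-u_i=(x_j-x_i)(\sigma_{ij}-t)$, and if $x_i=x_j$, both signs are positive.

Now run mergesort on $u_1,\dots,u_n$, keeping a counter for each element. When a merge outputs an element of the left list, add to its counter the number of right elements already output. When it outputs an element of the right list, add the number of left elements still waiting. A pair $i<j$ lies in opposite lists in exactly one merge. It contributes one to both counters if $u_j$ is output first, and nothing otherwise. Breaking ties in favor of the left list therefore counts the slopes less than $t$. A second run, favoring the right list, counts those that are at most $t$. □

### 2.2. Batched Median Computation

It remains to carry out step (2b). We first recall the slab method [5]. The *position* of a point relative to a line records whether it lies on the line and, if not, on which side.

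**LEMMA 2.3.** *Given $n$ points and at most $h$ lines, where $h\ge2$, we can partition the points into $O(h^3)$ groups so that points of the same group have the same position relative to every line. This takes $O((n+h^3)\log h)$ time and $O(n+h^3)$ space.*

PROOF: Call a vertical line a *wall* if it is one of the given lines or passes through the intersection of two nonparallel given lines. Sort the $O(h^2)$ walls. They partition the plane into $O(h^2)$ *slabs*, namely the walls themselves and the open regions that they leave.

Within a slab, the vertical order of the given nonvertical lines, ties included, is the same at every abscissa. For each slab, sort these lines at one such abscissa, keeping one line from each tie. They divide the slab into at most $2h+1$ cells: the parts on the lines, and the parts below, between, and above them. Position relative to each given line is constant on a cell.

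Locate each point by one binary search among the walls and one within its slab. The points in a nonempty cell form a group, which we store as a list together with its size. □

**LEMMA 2.4.** *Given a set $I$ of at most $m$ indices, we can compute $\theta_i$ for all $i\in I$ in $O(n)$ space and $O(mn\log n)$ time. With probability at least $1-2mne^{-2m}$, the time is $O(n\log n)$.*

PROOF: Call $(\sigma_{i1},\dots,\sigma_{in})$ *row $i$*. Any entry is available in constant time. Since $\sigma_{ii}=+\infty$ and $k_i<n$, the $k_i$th smallest entry of the row is $\theta_i$. We apply one contraction with parameter $m$ to each row $i\in I$, and then sort its survivors.

First choose the pivots $a_i,b_i$ for all these rows, at a cost of $O(m^3\log m)$ per row. Through each $p_i$, $i\in I$, draw the vertical line and the lines of slopes $a_i$ and $b_i$. (These need not be distinct.) Apply Lemma 2.3 to the $n$ points and these lines, with $h=3m$, to obtain $O(m^3)$ groups.

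For each $i\in I$, the class of $\sigma_{ij}$ in row $i$ depends only on the group of $p_j$. To see this, note that the group determines the sign of $x_j-x_i$. If that sign is zero, then $\sigma_{ij}=+\infty$. Otherwise $\sigma_{ij}$ is less than any infinite pivot, and for a finite pivot $t\in\{a_i,b_i\}$ we have

$$\sigma_{ij}-t=\frac{y_j-y_i-t(x_j-x_i)}{x_j-x_i}.$$

The sign of the numerator is given by the position of $p_j$ relative to the line of slope $t$ through $p_i$, which the group also determines.

We can therefore split row $i$ by testing one point from each group and adding up group sizes. In $O(m^3)$ time this yields the target's class and its rank there. Either $\theta_i$ is a pivot, or we list the survivors from the groups in that class, sort them, and read off $\theta_i$.

If $S$ is the total number of survivors over all rows, the running time is

$$O\big((n+m^4+S)\log n\big)=O\big((n+S)\log n\big).$$

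Always $S\le mn$. By Lemma 2.1 and a union bound, with probability at least $1-2mne^{-2m}$ every row has fewer than $4n/m$ survivors, and then $S<4n$. We store only the pivots, the slabs and groups, and the sample or survivors of one row at a time. The space is thus $O(n+m^3)=O(n)$. □

This supplies the last step of the algorithm and completes the proof of Theorem 1.1.

## 3. Conclusions

We have given an elementary proof that the repeated median of $n$ distinct points can be computed in $O(n\log n)$ expected time and linear space. It differs from the proof in [10] in three respects.

- Partition trees, the geometric partition theorems behind them, and sampling from their canonical subsets are all replaced by the two binary searches of Lemma 2.3.
- There is no inner randomized binary search to analyze. Lemma 2.1 serves both levels of the estimator.
- Collinear points, equal slopes, and vertical pairs are covered by the same argument, without perturbation.

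The parameters were chosen to keep the proof short, and the resulting constants are large. We make no claim that the algorithm runs faster in practice than the $O(n\log^2n)$ method of [10]. Its correctness does not depend on the sample sizes, so they could be tuned by experiment. The proof uses randomness at both levels and does not answer the question, raised in [10], of a deterministic $O(n\log n)$ algorithm.
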